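# Convergence of Stochastic Processes by Resemblance: A Proof without Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract:** Almost sure convergence guarantees that a single run of a stochastic algorithm approaches its target. Sánchez-López and Cerquides proved it for every process that is locally bounded by a suitable convex function and *resembles* the gradient of that function. Their proof relies on the Robbins–Siegmund theorem, and the other routes known to us also rely on martingale theory. We prove their theorem in full with no martingale theorem, maximal inequality or stopping time. One Taylor inequality is applied twice, first to the given function and then to a cut-off function around its minimum. The only limit theorem needed is that a non-negative series with summable expectations is almost surely finite. The same argument covers non-convex functions with a compact critical set.

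**Keywords:** stochastic process; almost sure convergence; stochastic gradient descent; Lyapunov functions; cut-off functions

## 1. Introduction

Many learning and estimation problems are solved by repeating a small random update. Such an algorithm is usually run only once, so one wants to know that almost every trajectory converges. Estimates in expectation are easy to obtain. The difficult part of a convergence proof is the passage from expectations to trajectories.

In [1], Sánchez-López and Cerquides gave a geometric convergence criterion that connects the theorems of Bottou [2] and of Sunehag et al. [3]. A process converges to the minimum of a convex function $\phi$ if $\phi$ controls the size of its steps and its expected directions *resemble* $\nabla\phi$. The passage to trajectories is delegated to the Robbins–Siegmund theorem [4], which rests on Doob's supermartingale convergence theorem.

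Martingale proofs of this kind go back to Blum [5], and a closely related acute-angle condition was studied by Polyak and Tsypkin [6]. The method remains the standard one [7–9]. In [10], Neri, Pischke and Powell lighten it by replacing Doob's theorem with Ville's maximal inequality. A second family of proofs, due to Bertsekas and Tsitsiklis [11], Orabona [12], and Li and Milzarek [13], controls the accumulated noise by martingale arguments and then excludes repeated crossings between two levels.

We show that the theorem of [1] needs none of this machinery. Fix a ball around the minimum. The usual descent estimate says that the learning rates spent outside the ball have a finite expected sum. Now observe the process through a smooth function $h$ that equals $0$ on the ball and $1$ outside a larger ball. To first order, $h$ sees only the steps that start between the two balls, and those steps have finite expected total length. Hence the increments of $h$ along the process are *absolutely* summable, and no cancellation of the noise along a trajectory has to be established.

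Several ingredients are borrowed. The descent estimate is the one in [1,3], and summing such an estimate in expectation goes back to Robbins and Monro [14]. A second expansion of an auxiliary function, namely the squared gradient norm, appears in [2], where a quasi-martingale theorem follows it, and in [15], where it gives convergence in expectation. The principle that a finite budget of learning rates prevents infinitely many crossings underlies [11–13] and a deterministic lemma of Alber, Iusem and Solodov [16]. Our contribution is the use of a cut-off as the auxiliary function, which allows the noise to be bounded by its absolute value. We are not aware of an earlier proof along these lines.

Section 2 states the theorem and Section 3 records two facts from calculus. Section 4 contains the proof and its consequences. Appendix A outlines the shortest martingale route we know, for comparison.

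## 2. Main Result. Locally Bounded Processes and Resemblance

Let $Z=\{Z_t\}_{t\in\mathbb N}$ be a stochastic process in $\mathbb R^k$ on a probability space $(\Omega,\mathcal F,P)$. As in [1], we fix a decomposition

$$Z_{t+1}=Z_t-\gamma_tX_t ,$$

where $X$ is the *director process* and the deterministic numbers $\gamma_t>0$ form the *learning rate*. Write $\mathbb E_t$ for the conditional expectation given $\mathcal F_t=\sigma(Z_0,\dots,Z_t)$. Inequalities between random variables are understood almost surely (a.s.).

### 2.1. The Two Hypotheses

**Definition 1** ([1]). *The process $Z$ is **locally bounded** by $\phi:\mathbb R^k\to\mathbb R$ if*

$$\sum_t\gamma_t=\infty,\qquad \sum_t\gamma_t^2<\infty,\qquad (\exists A,B)(\forall t)\quad \mathbb E_t\|X_t\|^2\le A+B\,\phi(Z_t). \tag{1}$$

No integrability of $Z_0$ is assumed. By (1), $X_t$ is square integrable on each event $\{|\phi(Z_t)|\le n\}\in\mathcal F_t$, so $\mathbb E_t[X_t]$ is well defined and obeys the usual rules.

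For differentiable $\phi$, let $K=\{\eta:\nabla\phi(\eta)=0\}$, and let $B_\delta$ be the union of the closed balls of radius $\delta$ centred at points of $K$.

**Definition 2** ([1]). *The process $Z$ **resembles** $\nabla\phi$ if*

$$(\exists T)(\forall\delta>0)(\exists\epsilon>0)(\forall t\ge T)\qquad \nabla\phi(Z_t)^\intercal\,\mathbb E_t[X_t]\ge\epsilon\quad\text{on }\{Z_t\notin B_\delta\}. \tag{2}$$

This is Definition 9 of [1] with its expected direction sets and half-spaces written out. There the inequality is imposed at every outcome, whereas we need it only almost surely.

**Example 1.** *Let $\xi_0,\xi_1,\dots$ be independent fair signs, and put $Z_0=0$, $\gamma_t=1/(t+1)$ and $X_t=Z_t-\xi_t$. Then $Z_t$ is the average of the first $t$ signs. We have $\mathbb E_t[X_t]=Z_t$ and $\mathbb E_t[X_t^2]=1+Z_t^2$. So (1) and (2) hold for $\phi(\eta)=\eta^2$, with $A=B=1$, $T=0$ and $\epsilon=2\delta^2$. We return to this process in Section 4.3.*

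### 2.2. Main Result

**Theorem 1** (Theorem 1 of [1]). *Let $\phi:\mathbb R^k\to\mathbb R$ be convex and twice differentiable, with bounded Hessian norm and a unique minimum $\overline\eta$. Suppose that*

- *$Z$ is locally bounded by $\phi$;*
- *$Z$ resembles $\nabla\phi$.*

*Then $Z_t\to\overline\eta$ almost surely.*

Critical points of a convex function are minima. So here $K=\{\overline\eta\}$, and $B_\delta$ is the closed ball of radius $\delta$ around $\overline\eta$.

## 3. Taylor's Inequality and Cut-Off Functions

If $f:\mathbb R^k\to\mathbb R$ is twice differentiable and $\|\nabla^2f\|\le 2L$ everywhere, then Taylor's formula with Lagrange remainder gives

$$\big|f(Z_{t+1})-f(Z_t)+\gamma_t\nabla f(Z_t)^\intercal X_t\big|\le L\gamma_t^2\|X_t\|^2. \tag{3}$$

**Definition 3.** *A **cut-off** at radius $\delta$ is a $C^2$ function $h:\mathbb R^k\to[0,1]$ that equals $0$ on $B_\delta$ and $1$ outside $B_{2\delta}$.*

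For instance, take $h(\eta)=q(\|\eta-\overline\eta\|/\delta-1)$, where $q(s)=s-\sin(2\pi s)/(2\pi)$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right.

The gradient and Hessian of a cut-off are continuous and vanish outside the compact set $B_{2\delta}$, so they are bounded. The gradient also vanishes on $B_\delta$, where $h$ is minimal.

## 4. Proof of Main Result. Consequences for Other Convergence Theorems

### 4.1. One Inequality Applied Twice

**Proof of Theorem 1.** Put $V=C\,(1+\phi-\inf\phi)$ with $C=\max\{1,\,B,\,A+B\inf\phi\}$, so that $V\ge1$ and $V\ge A+B\phi$. Fix $\delta>0$, take $T$ and $\epsilon$ from (2), and let $I_t$ be the indicator of $\{Z_t\notin B_\delta\}$. From now on $t\ge T$, and the hypotheses give

$$\mathbb E_t\|X_t\|^2\le V(Z_t),\qquad \nabla V(Z_t)^\intercal\,\mathbb E_t[X_t]\ge\epsilon I_t. \tag{4}$$

The second inequality also holds where $I_t=0$. Indeed, its left side is zero when $Z_t\in K$, and is positive otherwise by (2) at the radii $1/n$.

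Let $h$ be a cut-off at radius $\delta$. By Section 3, there are constants $L$ and $M$ such that (3) holds for both $f=V$ and $f=h$, and

$$\|\nabla h(Z_t)\|\sqrt{V(Z_t)}\le M I_t. \tag{5}$$

Since $V(Z_T)$ need not be integrable, we average with the weighted expectation $\mathbb E^*[Y]=\mathbb E[Y/V(Z_T)]$. The weight is $\mathcal F_T$-measurable, so $\mathbb E^*[\mathbb E_tY]=\mathbb E^*[Y]$ for $Y\ge0$. Set $v_t=\mathbb E^*[V(Z_t)]$ and $p_t=\mathbb E^*[I_t]$, and note that $v_T=1$.

*Step 1: take $f=V$.* By (3) and (4),

$$v_{t+1}+\epsilon\gamma_tp_t\le(1+L\gamma_t^2)\,v_t .$$

Hence $v_t\le R:=\exp\big(L\sum_s\gamma_s^2\big)$, and summing over $t$ gives

$$\epsilon\sum_t\gamma_tp_t\le1+LR\sum_t\gamma_t^2<\infty. \tag{6}$$

*Step 2: take $f=h$.* By (4) and the Cauchy–Schwarz inequality, $\mathbb E_t\|X_t\|\le\sqrt{V(Z_t)}$. So (3), (4) and (5) give

$$\mathbb E^*\big|h(Z_{t+1})-h(Z_t)\big|\le M\gamma_tp_t+LR\gamma_t^2. \tag{7}$$

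*Conclusion.* By (6), (7) and monotone convergence, the two series

$$\sum_t\gamma_tI_t\qquad\text{and}\qquad\sum_t\big|h(Z_{t+1})-h(Z_t)\big|$$

have finite weighted expectation. The weight is positive, so both are a.s. finite. Since $\sum_t\gamma_t=\infty$, the first series forces $I_t=0$, and thus $h(Z_t)=0$, infinitely often. The second shows that $h(Z_t)$ converges. Therefore $h(Z_t)\to0$, and $Z_t\in B_{2\delta}$ for all large $t$, almost surely. Taking $\delta=1,\frac12,\frac13,\dots$ finishes the proof. □

### 4.2. The Settings of Bottou and Sunehag et al.

Bottou's setting [2] is the case $\phi(\eta)=\|\eta-\overline\eta\|^2$ of Theorem 1. In the setting of Sunehag et al. [3], $\phi$ is the cost function, which need not be convex. Our proof uses convexity only to identify $K$, so it applies there too.

**Corollary 1.** *Let $\phi$ be twice differentiable and bounded below, with bounded Hessian norm and a non-empty compact critical set $K$. If $Z$ is locally bounded by $\phi$ and resembles $\nabla\phi$, then $\operatorname{dist}(Z_t,K)\to0$ almost surely.*

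**Proof.** The sets $B_\delta$ are still compact. To obtain a cut-off at radius $\delta$, convolve the indicator of $\mathbb R^k\setminus B_{3\delta/2}$ with a smooth probability density supported in the ball of radius $\delta/4$ around the origin. The proof in Section 4.1 then applies word for word. □

When $K=\{\overline\eta\}$, this is the form of the theorem of Sunehag et al. given in Corollary 5 of [1]. The condition $K=\{\overline\eta\}$ should be read into that statement, because a process resting at another critical point satisfies (1) and (2).

### 4.3. The Role of the Cut-Off in Example 1

For Example 1, Theorem 1 gives $Z_t\to0$, which is the strong law of large numbers for fair signs. It follows that $|X_t|\to1$, and so

$$\sum_t|Z_{t+1}-Z_t|=\sum_t\frac{|X_t|}{t+1}=\infty\qquad\text{a.s.}$$

Thus the trajectory has infinite length, and its convergence cannot be proved by summing its own increments in absolute value. However, all but a finite part of that length is travelled inside $B_\delta$, where the cut-off is constant.

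## 5. Conclusions

Theorem 1 follows from Taylor's inequality, the Cauchy–Schwarz inequality and monotone convergence. Step 1 is shared, in some form, with the earlier proofs. The simplification lies in Step 2, where the single estimate (7) replaces three things:

- the construction of a supermartingale;
- the theorem applied to it (Robbins–Siegmund, Doob or Ville);
- the argument that recovers convergence of $Z_t$ from convergence of $\phi(Z_t)$.

The proof also covers non-integrable initial points, and it extends unchanged to non-convex functions.

The argument does not reprove the Robbins–Siegmund theorem. It uses information that this theorem discards: on bounded sets away from the minimum, the expected length of a step is at most a constant multiple of the descent $\epsilon\gamma_t$ guaranteed by resemblance.

## Appendix A. The Martingale Route

Nothing in this appendix is used above. The shortest proof we can assemble from the earlier methods starts from the following result.

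**Theorem A1** (Doob). *Let $U_t\ge0$ be integrable and $\mathcal F_t$-measurable, with $\mathbb E_t[U_{t+1}]\le U_t$ for all $t\ge T$. Then $U_t$ converges almost surely to a finite limit.*

In the notation of Section 4.1, that proof runs as follows.

1. Carry out Step 1 and deduce that, almost surely, a subsequence of $Z_t$ tends to $\overline\eta$.
2. Check that $U_t=\frac{V(Z_t)}{V(Z_T)}\prod_{s\ge t}(1+L\gamma_s^2)$ is a supermartingale.
3. Apply Theorem A1 and use the subsequence to obtain $V(Z_t)\to V(\overline\eta)$.
4. Use convexity and the compactness of spheres to show that $\inf_{\eta\notin B_\delta}V(\eta)>V(\overline\eta)$, and conclude.

This outline is short because item 3 cites the hard part, whose usual proof needs stopping times and the upcrossing inequality. Following [10], one can use Ville's inequality in its place. That still requires a supermartingale, a stopping argument to prove the inequality, and item 4. The proof in Section 4.1 needs none of items 2–4.
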